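\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmrk}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Hem}{\mathcal{H}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\oG}{\overline{\boldsymbol{\Gamma}}}
\newcommand{\oZ}{\overline{\boldsymbol{Z}}}
\newcommand{\oz}{\overline{\boldsymbol{z}}}

\begin{document}
\title[Identification Without Monotonicity]{A Short Proof of Identification in Endogenous Selection Models Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

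\begin{abstract}
This paper revisits the selection model in which response is governed by an index with random coefficients, so that instruments need not be monotonic. Gautier (2020) showed that the joint law of the outcome and the normalized coefficients is nonparametrically identified. His argument inverts the hemispherical transform with spherical harmonics. We give a short self-contained proof. Gaussian smoothing turns the model into a mixed Probit, differentiation at the origin gives all the odd moments, and the Weierstrass approximation theorem concludes. Neither harmonic analysis nor the Cram\'er--Wold theorem is used. The proof needs no square integrability, and a variant covers discrete types of respondents.
\end{abstract}
\maketitle

\section{Introduction}
Whether a person answers a survey question can depend on what the answer would be. The respondents then misrepresent the population, and one remedy is to use instruments, which are variables that move the response but not the outcome. The usual selection equation has one additive unobservable. By \cite{V}, this amounts to the monotonicity condition of \cite{IA}: a change in the instruments pushes all individuals in the same direction.

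An index with random coefficients lets individuals react in opposite directions. Building on \cite{GH}, \cite{G} shows that this freedom is compatible with identification. Its main result, Theorem 3, recovers the joint law of the outcome and the normalized coefficients when no coefficient is required to have a sign. The instruments have full support, or a smaller support under a quasi-analyticity condition.

The difficulty lies in one fact, which \cite{G} quotes: the integrals of a function over hemispheres determine its odd part. It goes back to \cite{F}. The standard proof (see \cite{S,R,GK}) expands the function in spherical harmonics, diagonalizes the transform by the Funk--Hecke theorem, and evaluates integrals of Gegenbauer polynomials to see that the odd eigenvalues are nonzero. The simplest proof that we know of is in \cite[Theorem 1.3 and Lemma 2.1]{L}. It antisymmetrizes the measure, restricts it to a hemisphere, and projects it centrally onto a hyperplane. This reduces the problem to the Cram\'er--Wold theorem, which in turn needs the uniqueness theorem for Fourier transforms or the arguments of \cite{W} or \cite{LZ}.

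We prove the fact directly, by differentiating a single identity. The tools are Fubini's theorem, the series of the exponential, and the Weierstrass approximation theorem. The computation is the same in every dimension, and the Cram\'er--Wold theorem comes out as a consequence. The ingredients have precedents. \cite{W} uses Gaussians to pass from half-spaces to measures. \cite{FKRB} reads the moments of random coefficients off the derivatives of a mixed Logit. The analogue of our moment identity for the function $\max(\cdot,0)$ is used in learning theory, where it is written with Hermite polynomials (see \cite[Section 3.1]{DK}). Our contribution is to combine these ideas into a proof for hemispheres. The elementary steps around it follow \cite{GK,GlP,G} and are proved again here.

Section \ref{s2} presents the setup and Section \ref{s3} the Gaussian argument. Section \ref{s41} deduces Theorems 2 and 3 of \cite{G}, without their square integrability assumption, and this completes the main proof. The rest of the paper gives two complements. Section \ref{s42} recovers Theorem 4 of \cite{G}, and Section \ref{s5} treats surveys in which the coefficients have no density.

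\section{Preliminaries}\label{s2}
\subsection{Notations}
Let $d\ge2$. The unit sphere of $\R^d$ is $\Sph$, its surface measure is $\sigma$, and $H^+=\{\bs{s}\in\Sph:\ s_1\ge0\}$. For a function $f$ on $\Sph$, we write $\check f(\gam)=f(-\gam)$ and $f^-=(f-\check f)/2$. Measures are Borel, and $\check\nu(D)=\nu(-D)$. For a multi-index $\bs{\alpha}$, we write $|\bs{\alpha}|=\sum_j\alpha_j$ and $\gam^{\bs{\alpha}}=\prod_j\gamma_j^{\alpha_j}$. The standard normal CDF is $F$.

The members of a quasi-analytic class are smooth functions that are determined, within the class, by their derivatives of all orders at a point (see \cite{GG}). We only use that two members which agree on a nonempty open set are equal.

\subsection{Baseline setup}
The outcome $Y$ is observed when $R=1$, where
\[
R=1\{A+\bs{B}^\top\bs{Z}>0\}.
\]
The instruments $\bs{Z}\in\R^{d-1}$ are always observed and the random coefficients $(A,\bs{B}^\top)$ never are. Let $\Gam$ and $\bs{S}$ be the vectors $(A,\bs{B}^\top)^\top$ and $(1,\bs{Z}^\top)^\top$ divided by their norms, with $\Gam=0$ if the first vector is zero. Thus $R=1\{\Gam^\top\bs{S}>0\}$.

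In \cite{G}, all restrictions and conclusions are conditional on covariates $\bs{X}=\bs{x}$. We fix $\bs{x}$ and omit it. Every law, support and expectation below is conditional on $\bs{X}=\bs{x}$, and every class of functions can depend on $\bs{x}$.

A quantity is identified if it takes the same value under any two laws of $(Y,\Gam,\bs{S})$ which satisfy the maintained restrictions and give the same law to the data $(RY,R,\bs{S})$. We fix an identifying class $\Phi$. This is a set of measurable functions $\phi$, with $\phi(Y)$ integrable and almost surely nonnegative, whose integrals determine a finite measure on $\R$. Examples are the indicators $1\{\cdot\le t\}$, or the functions $1+\cos(t\,\cdot)$ and $1+\sin(t\,\cdot)$, for $t\in\R$.

\section{The Hemispherical Transform}\label{s3}
The hemispherical transform of a finite signed measure $\nu$ on $\Sph$ is
\[
\Hem[\nu](\bs{u})=\nu\left(\{\gam:\ \gam^\top\bs{u}>0\}\right),\qquad \bs{u}\in\R^d.
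\]
It is bounded, and unchanged when $\bs{u}$ is multiplied by a positive number.

\begin{lemma}\label{l1}
If $\Hem[\nu]=0$ a.e.\ on $\R^d$, then $\nu=\check\nu$.
\end{lemma}
\begin{proof}
Let $\bs{N}$ be a standard normal vector in $\R^d$ and $\bs{t}\in\R^d$. For $\gam\in\Sph$, the variable $\gam^\top\bs{N}$ is standard normal, so $\Prob(\gam^\top(\bs{t}+\bs{N})>0)=F(\gam^\top\bs{t})$. By Fubini's theorem,
\begin{equation}\label{probit}
0=\E\left[\Hem[\nu](\bs{t}+\bs{N})\right]=\int_{\Sph}F(\gam^\top\bs{t})\,d\nu(\gam).
\end{equation}
Each derivative of $F$ is bounded, so we can differentiate under the integral. At $\bs{t}=0$ this gives, for every multi-index $\bs{\alpha}$,
\[
F^{(|\bs{\alpha}|)}(0)\int_{\Sph}\gam^{\bs{\alpha}}\,d\nu(\gam)=0.
\]
Every even power of $y$ appears in $\sqrt{2\pi}\,F'(y)=\sum_{p\ge0}(-y^2/2)^p/p!$, so $F^{(k)}(0)\ne0$ for odd $k$. Hence the moments of odd degree of $\nu$, and thus of $\nu-\check\nu$, vanish. The moments of even degree of $\nu-\check\nu$ vanish by symmetry. Polynomials are uniformly dense in the continuous functions on $\Sph$, so $\nu-\check\nu=0$.
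\end{proof}

For $f\in L^1(\sigma)$, we write $\Hem[f]$ for the transform of $f\,d\sigma$. Lemma \ref{l1}, applied to a difference of two functions, shows that $\Hem[f]$ determines $f^-$ a.e. Also, the set $\{\gam:\ \gam^\top\bs{u}=0\}$ is $\sigma$-null when $\bs{u}\ne0$. Therefore $\Hem[f]$ is continuous at such $\bs{u}$, by dominated convergence, and
\begin{equation}\label{refl}
\Hem[f](\bs{u})+\Hem[f](-\bs{u})=\int_{\Sph}f\,d\sigma.
\end{equation}

\begin{rmrk}
Lemma \ref{l1} implies the Cram\'er--Wold theorem. Take a finite signed measure on $\R^{d-1}$ which vanishes on open half-spaces, and let $\nu$ be its image under the injection $\bs{z}\mapsto(1,\bs{z}^\top)^\top/\|(1,\bs{z}^\top)\|$. Then $\Hem[\nu]=0$ a.e., so $\nu=\check\nu$. These two measures are carried by disjoint hemispheres, so $\nu=0$.
\end{rmrk}

\section{Identification with Random Coefficients in the Selection Equation}\label{s4}
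\subsection{Scaling on the Sphere}\label{s41}
The model restrictions are
\begin{align}
&\Prob(\Gam=0)=0,\label{a1}\\
&\bs{S}\text{ and }(\Gam^\top,Y)\text{ are independent},\label{a2}\\
&\Gam\text{ has a density }f_{\Gam}\text{ with respect to }\sigma,\label{a3}\\
&f_{\Gam}\check f_{\Gam}=0\text{ a.e.}\label{a4}
\end{align}
They are those of \cite{G}, except that $f_{\Gam}$ need not be in $L^2(\sigma)$. For $\phi\in\Phi$, let
\[
f_\phi=\E[\phi(Y)|\Gam=\cdot]\,f_{\Gam}(\cdot),\qquad g_\phi=\Hem[f_\phi].
\]
For every Borel set $D\subseteq\Sph$, we have
\begin{equation}\label{root}
\int_Df_\phi\,d\sigma=\E[\phi(Y)1\{\Gam\in D\}].
\end{equation}
The instruments satisfy either
\begin{equation}\label{full}
\supp(\bs{S})=H^+
\end{equation}
or, for a given quasi-analytic class $\mathcal{C}$ on $\Sph$,
\begin{equation}\label{qa}
\supp(\bs{S})\text{ has an interior point in }\Sph\text{ and }g_\phi\in\mathcal{C}\text{ for all }\phi\in\Phi.
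\end{equation}
By \eqref{a2} and \eqref{root},
\begin{equation}\label{data}
\E[\phi(Y)R|\bs{S}]=g_\phi(\bs{S}).
\end{equation}
The variable $\phi(Y)R$ is observed, and two continuous functions which agree almost surely at $\bs{S}$ agree on $\supp(\bs{S})$. So $g_\phi$ is identified on $\supp(\bs{S})$.

\begin{theorem}\label{t1}
Assume \eqref{a1}--\eqref{a4} and one of \eqref{full} and \eqref{qa}. Then $f_\phi^-$ and $f_\phi$ are identified for all $\phi\in\Phi$, and so is the law of $(Y,\Gam^\top)$. Moreover, if $\bs{S}$ has a density $f_{\bs{S}}$ which is positive a.e.\ on $H^+$, then, for every bounded measurable odd function $q$ on $\Sph$,
\begin{equation}\label{coef}
\int_{\Sph}q\,g_\phi\,d\sigma=2\,\E\left[\frac{q(\bs{S})}{f_{\bs{S}}(\bs{S})}\phi(Y)R\right]-\E[\phi(Y)]\int_{H^+}q\,d\sigma.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{refl} and \eqref{root}, for all $\bs{s}\in\Sph$,
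\begin{equation}\label{sum}
g_\phi(\bs{s})+g_\phi(-\bs{s})=\E[\phi(Y)].
\end{equation}
Under \eqref{full}, taking $s_1=0$ in \eqref{sum} identifies $\E[\phi(Y)]$, because both $\bs{s}$ and $-\bs{s}$ are then in $H^+$. With this constant known, \eqref{sum} identifies $g_\phi$ on all of $\Sph$. Under \eqref{qa}, $g_\phi$ is identified on a nonempty open set, hence again on all of $\Sph$. In both cases Lemma \ref{l1} identifies $f_\phi^-$.

The function $f_\phi$ is nonnegative and, by \eqref{a4}, $f_\phi\check f_\phi=0$ a.e. So $f_\phi=2\max(f_\phi^-,0)$ is identified. Letting $\phi$ range over $\Phi$ in \eqref{root} identifies the measure $\Prob(Y\in\cdot,\ \Gam\in D)$ for every $D$, hence the joint law.

Finally, because $q$ is odd and by \eqref{sum},
\[
\int_{\Sph}q\,g_\phi\,d\sigma=\int_{H^+}q\,(g_\phi-\check g_\phi)\,d\sigma=2\int_{H^+}q\,g_\phi\,d\sigma-\E[\phi(Y)]\int_{H^+}q\,d\sigma,
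\]
and $\int_{H^+}q\,g_\phi\,d\sigma=\E[q(\bs{S})\phi(Y)R/f_{\bs{S}}(\bs{S})]$ by \eqref{data}. This is \eqref{coef}.
\end{proof}

\begin{rmrk}
Theorem 3 of \cite{G} consists of the identification of $f_\phi^-$ and of \eqref{coef} for $q(\bs{s})=q_{2p+1,d}(\gam^\top\bs{s})$. There $q_{2p+1,d}$ is a multiple of a Gegenbauer polynomial of odd degree, so $q$ is bounded and odd. The condition on $f_{\bs{S}}$ is implicit in that formula, which divides by $f_{\bs{S}}$ to obtain an integral over all of $H^+$. It plays no role in identification. Theorem 2 of \cite{G} is \eqref{sum} for $s_1=0$, with the two values of the continuous function $g_\phi$ written as limits.
\end{rmrk}

\subsection{Scaling by a Coefficient of Known Sign}\label{s42}
Theorem 4 of \cite{G} concerns the case where, possibly after a linear change of the instruments, $\bs{Z}^\top=(V,\oZ^\top)$ and
\begin{equation}\label{sr}
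\left.
\begin{array}{l}
R=1\{V>\Theta+\oG^\top\oZ\},\quad \bs{Z}\text{ is independent of }(\Theta,\oG^\top,Y),\\
(\Theta,\oG^\top)\text{ has a density on }\R^{d-1}.
\end{array}
\right\}
\end{equation}
It has its own short Fourier proof there. Since we do not need square integrability, it also follows from the proof of Theorem \ref{t1}. Let $a_{\phi,\oz}$ be the density of the measure $\E[\phi(Y)1\{\Theta+\oG^\top\oz\in\cdot\}]$ and let $b_{\phi,\tau}(\oz)=\int_{\R}e^{i\tau v}a_{\phi,\oz}(v)\,dv$. In this subsection, ``almost every $\oz$'' refers to the law of $\oZ$. The restriction is that, for almost every $\oz$, either
\begin{equation}\label{srfull}
\supp(\oZ)=\R^{d-2}\quad\text{and}\quad\supp(V|\oZ=\oz)\supseteq\supp(\Theta+\oG^\top\oz),
\end{equation}
or, in a second version of the model,
\begin{equation}\label{srqa}
\left.
\begin{array}{l}
\supp(\oZ)\text{ and }\supp(V|\oZ=\oz)\text{ have interior points and, for all }\phi\in\Phi\\
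\text{and }\tau\in\R,\ a_{\phi,\oz}\text{ and }b_{\phi,\tau}\text{ belong to given quasi-analytic classes.}
\end{array}
\right\}
\end{equation}

\begin{theorem}\label{t2}
Under \eqref{sr} and one of \eqref{srfull} and \eqref{srqa}, the law of $(Y,\Theta,\oG^\top)$ is identified.
\end{theorem}
\begin{proof}
Take $(A,\bs{B}^\top)=(-\Theta,1,-\oG^\top)$. Then $\Gam$ is the image of $(\Theta,\oG^\top)$ under a diffeomorphism onto $\{\gam\in\Sph:\ \gamma_2>0\}$, so \eqref{a1}--\eqref{a4} hold. The proof of Theorem \ref{t1} uses \eqref{full} only to know $g_\phi$ on $H^+$. By continuity, it is thus enough to identify
\[
r(v,\oz)=g_\phi\left((1,v,\oz^\top)^\top\right)=\int_{-\infty}^va_{\phi,\oz}(w)\,dw
\]
on a dense subset of $\R^{d-1}$. By \eqref{data}, for almost every $\oz$, the continuous function $r(\cdot,\oz)$ is identified on $\supp(V|\oZ=\oz)$. Under \eqref{srfull}, it is constant on each interval of the complement of this set, so it is identified on $\R$, and these $\oz$ are dense. Under \eqref{srqa}, we argue as in \cite{G}. Quasi-analyticity identifies $a_{\phi,\oz}$ for almost every $\oz$. This gives $b_{\phi,\tau}$ on $\supp(\oZ)$, hence everywhere. By uniqueness of Fourier transforms on $\R$, $a_{\phi,\oz}$ is then identified for all $\oz$.
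\end{proof}

\section{Application to Surveys with Discrete Types of Respondents}\label{s5}
A surveyed population can contain groups of individuals who share the same coefficients, and \eqref{a3} rules this out. With $\bs{e}_1=(1,0,\dots,0)^\top$, the always takers have $\Gam=\bs{e}_1$ and the never takers have $\Gam=-\bs{e}_1$. Because Lemma \ref{l1} holds for measures, we can replace \eqref{a3} and \eqref{a4} by the weaker restriction
\begin{equation}\label{sing}
\text{the laws of }\Gam\text{ and }-\Gam\text{ are mutually singular and }\Prob(\Gam=-\bs{e}_1)=0.
\end{equation}
The singularity condition is that of \cite[Theorem 1.4]{L}, where the total mass is known and the directions are dense in the whole sphere. Here only half of the directions are observed and the mass $\E[\phi(Y)]$ is unknown.

\begin{theorem}\label{t3}
Under \eqref{a1}, \eqref{a2}, \eqref{full}, and \eqref{sing}, the law of $(Y,\Gam^\top)$ is identified.
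\end{theorem}
\begin{proof}
Fix $\phi\in\Phi$. Let $\mu_1$ and $\mu_2$ be the measures $\E[\phi(Y)1\{\Gam\in\cdot\}]$ under two laws which satisfy the restrictions and give the same law to the data. Set $\nu=\mu_1-\mu_2$ and $c=\nu(\Sph)$. It is enough to show that $\nu=0$.

As in \eqref{data}, $\Hem[\nu](\bs{S})=0$ almost surely. So, by \eqref{full}, the zeros of $\Hem[\nu]$ are dense in $\{\bs{u}:\ u_1>0\}$. By Fubini's theorem, $|\nu|(\{\gam:\ \gam^\top\bs{u}=0\})=0$ for a.e.\ $\bs{u}$. At such $\bs{u}$, $\Hem[\nu]$ is continuous and $\Hem[\nu](\bs{u})+\Hem[\nu](-\bs{u})=c$. Hence, with $\delta$ denoting a Dirac mass,
\[
\Hem[\nu](\bs{u})=c\,1\{u_1<0\}=\Hem[c\,\delta_{-\bs{e}_1}](\bs{u})\quad\text{a.e.}
\]
Lemma \ref{l1}, applied to $\nu-c\,\delta_{-\bs{e}_1}$, gives $\mu_1-\check\mu_1=\mu_2-\check\mu_2$ outside $\{\pm\bs{e}_1\}$. By \eqref{sing}, $\mu_j$ is the positive part of $\mu_j-\check\mu_j$, so $\mu_1=\mu_2$ outside $\{\pm\bs{e}_1\}$. Neither measure charges $-\bs{e}_1$, so $\nu=c\,\delta_{\bs{e}_1}$. Since $S_1>0$, we get $c=\Hem[\nu](\bs{S})=0$.
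\end{proof}

\begin{rmrk}
The second half of \eqref{sing} cannot be removed. The outcome of a never taker is never observed, so its law can be changed without changing that of the data.
\end{rmrk}

Under any of the three theorems, $\E[\phi(Y)]$ is identified for all bounded measurable $\phi$. When $\Prob(R=0)>0$, the same is then true of
\[
\E[\phi(Y)|R=0]=\frac{\E[\phi(Y)]-\E[\phi(Y)R]}{\Prob(R=0)}.
\]
This gives the law from which \cite[Section 6]{G} draws the imputations used for inference on the Gini index.

\end{document}
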